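# Cubature on Spheres by the Rows of a Convolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deep convolutional neural networks (CNNs) on the sphere $\mathbb S^{d-1}$ have been constructed by writing the nodes of a cubature formula into one long filter and keeping every $d$-th output of the convolution. We ask whether the discarded outputs can supply nodes as well, so that a downsampling stride $s<d$ suffices. The answer depends on divisibility. If $s$ does not divide $d$, the retained rows of a convolutional matrix can form a spherical $t$-design of the optimal size $O(t^{d-1})$. If $s$ divides $d$, rows of unit length cannot reach degree four. When their squared lengths may differ from one by $\delta$, the least size has exact order $t^{d-1}+t^{\max\{d/s,\,d-s\}-2}/\delta$ for equal weights and $t^{d-1}+t^{d/s-2}/\delta$ for positive weights. We also show that, for $s<d$, average pooling can be rotation invariant to degree $t$ at size $O(t^{d-1})$ if and only if $s$ does not divide $d$. Finally, a single convolution with a filter of the optimal length $O(k^{d-1})$ embeds $\mathbb R^d$ isometrically into $\ell_{2k}$.**

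***Index Terms*—convolutional neural networks, downsampling, cubature formulae, spherical designs, isometric embeddings.**

## I. Introduction

A **positive cubature formula** of degree $t$ on the unit sphere $\mathbb S^{d-1}\subset\mathbb R^d$ consists of nodes $z_1,\dots,z_m\in\mathbb S^{d-1}$ and weights $\lambda_n>0$ such that
$$\int P\,d\mu=\sum_{n=1}^m\lambda_nP(z_n),\qquad\forall P\in\Pi_t. \tag{1}$$
Here $\mu$ is the uniform probability measure and $\Pi_t$ is the space of spherical polynomials of degree at most $t$. When all weights are $1/m$, the nodes form a **spherical $t$-design** [5]. As in [13], nodes are counted with multiplicity.

Such formulae enter the theory of **deep CNNs** through convolutions. For a finitely supported sequence $W$ and $x\in\mathbb R^d$, put $(W*x)_i=\sum_{k=1}^dW_{i-k}x_k$. The networks of [21] have layers $h^{(0)}(x)=x$ and
$$h^{(j)}(x)=\sigma\big(w^{(j)}*h^{(j-1)}(x)-b^{(j)}\big)\in\mathbb R^{d+jS},\qquad 1\le j\le J, \tag{2}$$
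where $\sigma$ is the ReLU and the filters $w^{(j)}$ are supported in $\{0,\dots,S\}$. By factorizing a long filter $W$, one can make the last layer equal to $W*x$ plus a constant.

The **downsampling** operator $\mathfrak D_s$ of **stride** $s$ keeps the entries whose indices are multiples of $s$ [22]. We say that $W$ has **size** $m$ if it is supported in $\{0,\dots,(m+1)s-d-1\}$. In that case
$$\mathfrak D_s(W*x)=\big(\langle u_n,x\rangle\big)_{n=1}^m,\qquad u_n=(W_{ns-1},\dots,W_{ns-d}), \tag{3}$$
and we call $u_1,\dots,u_m$ the **rows** of $W$.

Feng, Huang and Zhou [11] build their networks by taking $s=d$ and letting the rows be the nodes of (1). With this stride the rows do not overlap, so any nodes can be used. The price is that $d-1$ of every $d$ neurons in the last convolutional layer are thrown away. We ask whether this is necessary: *for which strides can the rows of a convolution be the nodes of a cubature formula, and how long must the filter be?* For $s<d$ each row inherits $d-s$ coordinates from its predecessor. For $s=1$ each new node has just one free coordinate.

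To allow rows slightly off the sphere, write $\hat y=y/|y|$ and
$$\mathcal A_\delta=\{y\in\mathbb R^d:\ \big||y|^2-1\big|\le\delta\},\qquad 0\le\delta\le1/2 .$$
We call $W$ a **$(t,\delta)$-cubature filter** if all its rows lie in $\mathcal A_\delta$ and $\hat u_1,\dots,\hat u_m$ are the nodes of a positive cubature formula of degree $t$. It is a **$(t,\delta)$-design filter** if the weights can be taken equal.

Throughout, $d\ge3$ and $1\le s\le d$. The stride is a **proper divisor** if $s\mid d$ and $s<d$, which includes $s=1$. The positive constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $d$. We write $|\cdot|_1$ for the $\ell_1$ norm and $\|\cdot\|_1$ for the norm of $L_1(\mu)$.

## II. Main Results

### A. Design filters and divisibility of the stride

The first theorem identifies the strides for which the rows can lie exactly on the sphere.

*Theorem 1:* If $s$ is not a proper divisor, then a $(t,0)$-design filter of size $m$ exists for every $t\ge1$ and every $m\ge Ct^{d-1}$. If $s$ is a proper divisor, then there is no $(4,0)$-cubature filter of any size.

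For instance, stride $2$ works in every odd dimension. The obstruction does not occur below degree four, since Lemma 1 below turns $\pm e_1,\dots,\pm e_s$ into a $(3,0)$-design filter when $s\mid d$. For proper divisors we determine the exact trade-off between size and tolerance.

*Theorem 2:* Let $s$ be a proper divisor, $t\ge4$, $0<\delta\le1/2$, and
$$\kappa=\max\{d/s,\ d-s\}-2 .$$
A $(t,\delta)$-design filter of size $m$ exists for every $m\ge C(t^{d-1}+t^\kappa/\delta)$, and for no $m<c(t^{d-1}+t^\kappa/\delta)$.

Thus the size $O(t^{d-1})$ is attainable precisely when $\delta\gtrsim t^{-1}$ if $s=1$, and when $\delta\gtrsim t^{-s-1}$ if $s\ge2$. The constructions for both theorems are in Section III and the lower bounds are in Section IV.

### B. Positive weights and the depth of deep CNNs

By Tchakaloff's theorem [18], formula (1) can be realized with at most $\dim\Pi_t\asymp t^{d-1}$ nodes. In Section V we recover this leading term with overlapping rows.

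*Theorem 3:* Let $t\ge4$ and let $m^*$ be the least size of a $(t,\delta)$-cubature filter. If $s$ is not a proper divisor and $\delta=0$, then $ct^{d-1}\le m^*\le\dim\Pi_t+Ct^{d-2}$. If $s$ is a proper divisor and $0<\delta\le1/2$, then
$$c\Big(t^{d-1}+\frac{t^{d/s-2}}{\delta}\Big)\le m^*\le\dim\Pi_t+C\Big(t^{d-2}+\frac{t^{d/s-2}}\delta\Big).$$

For unconstrained nodes, equal weights cost only a constant factor [2]. For a proper divisor $s\ge2$ and small $\delta$, Theorems 2 and 3 show that they cost a factor of order $t^{d-s-d/s}$. This is unbounded unless $(d,s)=(4,2)$.

*Corollary 1:* For $S\ge2$ and $t\ge4$ there is a network (2) of depth
$$J\le1+\frac{\dim\Pi_t+Ct^{d-3/2}}{S-1}$$
whose last layer, with no downsampling, equals $(\langle u_1,x\rangle,\dots,\langle u_m,x\rangle,0,\dots,0)+B\mathbf 1$ on $\mathbb S^{d-1}$. Here $B$ is a constant, $\big||u_n|^2-1\big|\le t^{-1/2}$, and the $\hat u_n$ are the nodes of a positive cubature formula of degree $t$.

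Applied to $\dim\Pi_t$ nodes, the construction of [11] uses asymptotically $d$ times this depth.

### C. Rotation invariance under average pooling

Divisibility also matters when the lengths of the rows are unrestricted. Call a nonzero filter **$t$-isotropic** if the pooled output
$$x\mapsto\frac1m\sum_{n=1}^m\varphi(\langle u_n,x\rangle),\qquad x\in\mathbb R^d,$$
depends only on $|x|$ for every polynomial activation $\varphi$ of degree at most $t$.

*Theorem 4:* Let $t\ge2$. If $s$ is not a proper divisor, the least size of a $t$-isotropic filter has order $t^{d-1}$. If $s$ is a proper divisor, it lies between $ct^{d-1}\log t$ and $Ct^d$.

For a single even power, every stride achieves the optimal order.

*Theorem 5:* For every stride, every $k\ge1$ and every $m\ge Ck^{d-1}$, some filter of size $m$ satisfies
$$\|\mathfrak D_s(W*x)\|_{\ell_{2k}}=|x|,\qquad\forall x\in\mathbb R^d .$$
This is impossible for $m<\binom{k+d-1}{d-1}$.

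As an example, take $d=3$, $s=1$ and $W=(1,0,b,1,0,-b,1)$ with $2b^4-6b^2+3=0$. Then
$$\sum_n(W*x)_n^4=(3+2b^4)\sum_ix_i^4+12b^2\sum_{i<j}x_i^2x_j^2=6b^2|x|^4 .$$
Theorems 4 and 5 are proved in Section VI.

### D. Discussion

The stride $d$ is used for spherical data in [10] and [11]. Later studies such as [19] concern orders of approximation and generalization, which we do not address. To our knowledge, exact spherical cubature by overlapping rows has not been considered before. Windows of a random sequence serve as nodes in Toeplitz Monte Carlo [7], but without polynomial exactness.

For unconstrained nodes, positive formulae of size $O(t^{d-1})$ are given in [15]. Designs of every size $m\ge Ct^{d-1}$ are due to Bondarenko, Radchenko and Viazovska [2], whose theorem is the case $s=d$ of Theorem 1. The closest constrained problem is that of design curves [9], for which Ehler recently attained the optimal length $O(t^{d-2})$ [8]. These results impose no relation between the coordinates of different nodes.

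Without the convolutional structure, the objects of Theorem 4 are rotatable or Euclidean designs [3], [6], and Theorem 5 is Hilbert's identity [14], [17]. Table I compares the known case with the new ones.

**TABLE I. ORDER OF THE LEAST SIZE**

| Stride | Equal weights | Positive weights | $t$-isotropic |
|---|---|---|---|
| $s=d$ (known [2], [18]) | $t^{d-1}$ | $t^{d-1}$ | $t^{d-1}$ |
| $s\nmid d$ | $t^{d-1}$ | $t^{d-1}$ | $t^{d-1}$ |
| $s=1$ | $t^{d-1}+t^{d-2}/\delta$ | $t^{d-1}+t^{d-2}/\delta$ | $\gtrsim t^{d-1}\log t$ |
| proper divisor $s\ge2$ | $t^{d-1}+t^{d-s-2}/\delta$ | $t^{d-1}+t^{d/s-2}/\delta$ | $\gtrsim t^{d-1}\log t$ |

Several of our tools are borrowed. Lemma 1 is a real-valued form of cycle joining for de Bruijn sequences [4], [12]. The degree argument comes from [2]. Placing design nodes along a curve is Kane's idea [13], and [8] combines degree theory with adjustable local lengths. The proof of Theorem 4 uses polynomials with highly divisible values, a classical device [1]. The new ingredients are curves adapted to the stride and the matching lower bounds.

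## III. Construction of Design Filters

### A. Cycle joining and polynomial estimates

Let $(Uy)_k=y_{k-s}$, with indices modulo $d$. This orthogonal map has order $p=d/\gcd(s,d)$. Two vectors are **linked** if they agree outside $\{as+1,\dots,as+s\}$ modulo $d$, for some integer $a$. A finite family of vectors is **connected** if its graph of links is connected.

*Lemma 1:* Let $\mathcal F$ be a connected family containing $e_1$ or $0$. Then some filter of size $p\,\#\mathcal F$ has as its rows the vectors $U^ay$, $y\in\mathcal F$, $0\le a<p$, in some order. If $\mathcal F$ contains a vector $v$ with $Uv=v$, any number of further rows equal to $v$ can be added.

*Proof:* Regard $y\in\mathbb R^d$ as a directed edge from the vertex $(y_{s+1},\dots,y_d)$ to the vertex $(y_1,\dots,y_{d-s})$. The edges $y,Uy,\dots,U^{p-1}y$ form a closed walk, and $v$ is a loop. If $y,y'$ are linked through the integer $a$, then $U^{-a}y$ and $U^{-a}y'$ start at the same vertex. Hence the multigraph of all the proposed rows is connected and balanced, and it contains the vertex $0$.

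Let $u_1,\dots,u_m$ be an Euler circuit starting at $0$. Set $W_{ns-k}=(u_n)_k$ for $1\le n\le m$ and $1\le k\le s$, and $W_j=0$ otherwise. The circuit starts at $0$ and $(u_{n+1})_{k+s}=(u_n)_k$ for $k\le d-s$, so (3) follows by induction. The circuit also ends at $0$, which gives $W_j=0$ for $j\ge(m+1)s-d$. ∎

For $R>0$ let $\operatorname{osc}_RP(x)=\sup\{|P(y)-P(x)|:y\in\mathbb S^{d-1},\ |y-x|\le R\}$. The next estimate is of standard Marcinkiewicz–Zygmund type; compare [15].

*Lemma 2:* For $P\in\Pi_t$ we have $\|\operatorname{osc}_RP\|_1\le(e^{d^2tR}-1)\|P\|_1$.

*Proof:* The operator $D_{ij}=x_j\partial_i-x_i\partial_j$ preserves $\Pi_t$. Bernstein's $L_1$ inequality on the circles parallel to the $(i,j)$ plane gives $\|D_{ij}P\|_1\le t\|P\|_1$.

If $|y-x|\le R$, then $y=e^{\theta X}x$, where $0\le\theta\le\pi R/2$ and $X=vx^T-xv^T$ for a unit vector $v\perp x$. Note that $|X_{ij}|\le1$. Taylor's series in $\theta$ reads
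$$P(y)-P(x)=\sum_{k\ge1}\frac{\theta^k}{k!}\Big(\sum_{i<j}X_{ij}D_{ij}\Big)^kP(x).$$
Hence $\operatorname{osc}_RP(x)\le\sum_{k\ge1}\frac{(\pi R/2)^k}{k!}\sum_D|DP(x)|$, where $D$ runs over the $\binom d2^k$ products of $k$ operators $D_{ij}$. Integration completes the proof. ∎

Let $\mathcal D$ be the set of continuous functions $\nu$ on the sphere with $1/3\le\nu\le3$ and $\int\nu\,d\mu=1$, under the uniform norm.

*Lemma 3:* Let $\Lambda_\nu$ be a linear functional on $\Pi_t$ that depends continuously on $\nu\in\mathcal D$. Suppose that
$$\Big|\Lambda_\nu(P)-\int P\nu\,d\mu\Big|\le\tfrac18\|P\|_1,\qquad\forall P\in\Pi_t,\ \nu\in\mathcal D .$$
Then for some $\nu$, the functional $\Lambda_\nu$ is a positive multiple of $P\mapsto\int P\,d\mu$.

*Proof:* Let $V\subset\Pi_t$ be the subspace of mean zero, with the $L_2$ inner product. For $P\in V$ define $\nu_P\in\mathcal D$ by
$$\nu_P=\frac1{Z}\Big(1+\frac{P}{2(1+|P|)}\Big),$$
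where $Z\in[1/2,3/2]$ normalizes the integral. Let $F(P)\in V$ represent the restriction of $\Lambda_{\nu_P}$ to $V$. The map $F$ is continuous. Since $u^2/(1+|u|)\ge|u|-1$, for $\|P\|_1=2$ we get
$$\langle F(P),P\rangle\ge\int P\nu_P\,d\mu-\tfrac14\ge\tfrac13-\tfrac14>0 .$$
A continuous vector field with this property on the boundary of a bounded neighborhood of $0$ has a zero [2, Theorem A]. At that zero, $\Lambda_{\nu_P}$ vanishes on $V$, while $\Lambda_{\nu_P}(1)\ge7/8$. ∎

Unit vectors $x_1,\dots,x_L$ are **$R$-dense** if every point of the sphere is within $R$ of one of them. They then define the partition of unity
$$\psi_j(x)=\frac{\mathbf 1\{|x-x_j|\le R\}}{\#\{i:|x-x_i|\le R\}} . \tag{4}$$

### B. Curves adapted to the stride

A **tour of mesh $\epsilon$** is a curve $\gamma:[0,L]\to\mathbb S^{d-1}$, with $L\in\mathbb N$ and $\gamma(0)=e_1$, such that:

- (T1) $\gamma$ is Lipschitz with constant $\lesssim\epsilon$;
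- (T2) $\gamma(1),\dots,\gamma(L)$ are $R$-dense for some $R$ with $\epsilon\le R\lesssim\epsilon$;
- (T3) every ball of radius $\epsilon$ contains $\gamma(j)$ for $\lesssim1$ integers $j$.

If $s$ is a proper divisor, put $q=d/s$ and split $y\in\mathbb R^d$ into consecutive **blocks** $y^{(1)},\dots,y^{(q)}\in\mathbb R^s$. Vectors that differ in only one block are linked. Define
$$\beta(y)=\big(|y^{(1)}|^2,\dots,|y^{(q)}|^2\big).$$
For unit vectors, the Cauchy–Schwarz inequality gives
$$|\beta(y)-\beta(y')|_1\le2|y-y'| . \tag{5}$$
The next two lemmas are proved in the Appendix. In both, $1/\epsilon$ is an integer at least $d$.

*Lemma 4:* For each $2\le k\le d$ fix an index $k^-<k$. Call two vectors neighbors if, for some $k$, they agree outside the coordinates $k^-$ and $k$. There are a tour of mesh $\epsilon$ ending at $d^{-1/2}(1,\dots,1)$ and a set $\mathcal K\subset\{\gamma(0),\dots,\gamma(L)\}$ with the following properties. We have $e_1\in\mathcal K$ and $\#\mathcal K\lesssim\epsilon^{2-d}$. Any two points of $\mathcal K$ are joined by a chain of neighbors in $\mathcal K$. Every point of the curve has a neighbor in $\mathcal K$.

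*Lemma 5:* If $s$ is a proper divisor, there is a tour of mesh $\epsilon$ with $U\gamma(L)=\gamma(L)$ and
$$|\beta(\gamma(\tau))-\beta(\gamma(\tau'))|_1\lesssim\epsilon^{d-1-\kappa}|\tau-\tau'| .$$

### C. Proof of existence in Theorems 1 and 2

Put $\epsilon=1/(C_1t)$, where the integer $C_1\ge d$ will be fixed in Step 4.

*Step 1: Choice of the tour.* If $s$ is a proper divisor, take the tour of Lemma 5 and $\mathcal K=\{e_1\}$. Otherwise take $\gamma$ and $\mathcal K$ from Lemma 4 with $k^-=k-1$, set $q=1$, and regard a vector as a single block.

In the second case, neighbors are linked. This is clear for $s=d$. If $s\nmid d$, then $g=\gcd(s,d)<s$, and $as$ runs through all multiples of $g$ modulo $d$. Choosing $j$ with $jg<k-1\le jg+g$ gives $\{k-1,k\}\subset\{jg+1,\dots,jg+s\}$.

Write $m=p(\#\mathcal K+qM)+m_0$ with integers $M$ and $0\le m_0<pq$. If $m\epsilon^{d-1}$ exceeds a large constant, then $M\asymp m$ and $M\ge\epsilon^{1-d}$.

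*Step 2: Sampling the tour.* Form (4) with $x_j=\gamma(j)$. For $\nu\in\mathcal D$ put $a_j=\int\psi_j\nu\,d\mu$. These numbers sum to one, and $a_j\gtrsim\epsilon^{d-1}$ by (T2) and (T3). Let $G$ be the distribution function on $[0,L]$ with density $a_j$ on $(j-1,j]$. Set $\tau_i=G^{-1}(i/M)$ for $0\le i\le M$. The $\tau_i$ depend continuously on $\nu$, and
$$\tau_0=0,\qquad\tau_M=L,\qquad\tau_i-\tau_{i-1}\lesssim\epsilon^{1-d}/M\le1 . \tag{6}$$

We claim that any unit vectors $z_i$ with $|z_i-\gamma(\tau_i)|\lesssim\epsilon$ satisfy
$$\Big|\frac1M\sum_{i=1}^MP(z_i)-\int P\nu\,d\mu\Big|\lesssim t\epsilon\|P\|_1,\qquad P\in\Pi_t, \tag{7}$$
and that the same holds with $|P|$ in place of $P$.

Indeed, draw $x$ from $\nu\,d\mu$, then $j$ with probability $\psi_j(x)$, then $\tau$ uniformly from $(j-1,j]$. Define $i$ by $\tau\in(\tau_{i-1},\tau_i]$. Since $\tau$ has distribution function $G$, the index $i$ is uniform on $\{1,\dots,M\}$. By (T1), (T2) and (6), $|z_i-x|\le C\epsilon$. So the left side of (7) is at most $3\|\operatorname{osc}_{C\epsilon}P\|_1$, and Lemma 2 applies.

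Next, $|P(\gamma(j))|\le|P|+\operatorname{osc}_\epsilon P$ on the cap of radius $\epsilon$ about $\gamma(j)$. Integrating over these caps and using (T3) gives
$$\sum_{j=0}^L|P(\gamma(j))|\lesssim\epsilon^{1-d}\|P\|_1 . \tag{8}$$

*Step 3: A connected family.* For $1\le i\le M$ and $1\le a\le q$, let $y_{i,a}$ take its first $a$ blocks from $\gamma(\tau_i)$ and its other blocks from $\gamma(\tau_{i-1})$. Let $\mathcal F_\nu$ consist of $\mathcal K$ and all the $y_{i,a}$. It contains $e_1$ and the $U$-fixed vector $y_{M,q}=\gamma(L)$.

If $s$ is not a proper divisor, $\mathcal F_\nu$ consists of unit vectors, and it is connected by Lemma 4. If $s$ is a proper divisor, $\mathcal F_\nu$ is a chain from $e_1$ that changes one block at a time. In that case Lemma 5 and (6) give
$$\big||y_{i,a}|^2-1\big|\le|\beta(\gamma(\tau_i))-\beta(\gamma(\tau_{i-1}))|_1\lesssim\epsilon^{-\kappa}/M . \tag{9}$$
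So $\mathcal F_\nu\subset\mathcal A_\delta$ once $m\delta\epsilon^{\kappa}$ exceeds a large constant. In both cases
$$|\hat y_{i,a}-\gamma(\tau_i)|\le2|y_{i,a}-\gamma(\tau_i)|\lesssim\epsilon .$$

*Step 4: Exactness.* Define the functional
$$\Lambda_\nu(P)=\frac1{qM}\Big(\sum_{y\in\mathcal K}P(y)+\frac{m_0}pP(\gamma(L))+\sum_{i,a}P(\hat y_{i,a})\Big). \tag{10}$$
It is continuous in $\nu$. By (7), applied for each $a$, and by (8),
$$\Big|\Lambda_\nu(P)-\int P\nu\,d\mu\Big|\le C_2\Big(\frac1{C_1}+\frac{\epsilon^{1-d}}M\Big)\|P\|_1, \tag{11}$$
where $C_2$ does not depend on $C_1$. Fix $C_1\ge32C_2$. Then take the constant $C$ of the theorems so large that the requirements on $m$ in Steps 1 and 3 hold and the right side of (11) is at most $\|P\|_1/16$.

Let $\nu$ be given by Lemma 3. Apply Lemma 1 to $\mathcal F_\nu$, with $m_0$ further rows equal to $\gamma(L)$. The filter has size $m$, and for $P\in\Pi_t$,
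$$\sum_{n=1}^mP(\hat u_n)=qM\,\Lambda_\nu\Big(\sum_{a=0}^{p-1}P\circ U^a\Big)=pqM\Lambda_\nu(1)\int P\,d\mu=m\int P\,d\mu . \qquad∎$$

## IV. Lower Bounds

We need three known properties of positive cubature formulae [5], [16], [20], which have a short common proof.

*Lemma 6:* In any formula (1) with $t\ge1$, the nodes are $C/t$-dense, every cap of radius $1/t$ has total weight $\lesssim t^{1-d}$, and $m\gtrsim t^{d-1}$.

*Proof:* Fix $x\in\mathbb S^{d-1}$ and $\ell=\lceil t/d\rceil$. With $\theta$ the angle between $x$ and $z$, the function
$$F(z)=\Big(\frac{\sin(\ell\theta/2)}{\ell\sin(\theta/2)}\Big)^{2d}$$
is a nonnegative element of $\Pi_{t-1}$. It is at least $(2/\pi)^{2d}$ for $\theta\le\pi/\ell$, and at most $\min\{1,(\pi/(\ell\theta))^{2d}\}$ everywhere. Hence $\int F\,d\mu\asymp t^{1-d}$ and $\int F(z)|z-x|^2d\mu\lesssim t^{-1-d}$.

Formula (1) is exact for both integrals. Their ratio shows that some node is within $C/t$ of $x$. The first integral bounds the weight of the cap about $x$. Covering the sphere is not needed for the last claim: each single weight is $\lesssim t^{1-d}$, and the weights sum to one. ∎

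*Proof of the lower bounds in Theorems 1–3:* Lemma 6 gives $m\gtrsim t^{d-1}$ for all strides. Now let $s$ be a proper divisor and let $W$ be a $(t,\delta)$-cubature filter with $t\ge4$.

The last $q-1$ blocks of $u_{n+1}$ are the first $q-1$ blocks of $u_n$. So, up to order, $\beta(u_{n+1})$ and $\beta(u_n)$ differ in one entry, and the difference is $|u_{n+1}|^2-|u_n|^2$. Moreover $|\beta(u_n)-\beta(\hat u_n)|_1\le\delta$. Let $\beta_n^\downarrow$ be the decreasing rearrangement of $\beta(\hat u_n)$. Sorting does not increase $\ell_1$ distances, so
$$|\beta^\downarrow_{n+1}-\beta^\downarrow_n|_1\le4\delta . \tag{12}$$

*Step 1: Degree four.* The quartic $\Phi(z)=|\beta(z)|^2$ has $\int\Phi\,d\mu<1$. Some node satisfies $\Phi(\hat u_n)\le\int\Phi\,d\mu$. On the other hand $\Phi(\hat u_1)=1$, because $u_1$ has only one nonzero block. By (12), $\Phi$ changes by at most $8\delta$ from one node to the next. Therefore
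$$\delta m\gtrsim1 . \tag{13}$$
In particular $\delta\ne0$, which completes the proof of Theorem 1.

*Step 2: Covering a simplex.* By Lemma 6 and (5), every decreasing probability vector in $\mathbb R^q$ is within $C/t$ of some $\beta_n^\downarrow$. These vectors form a simplex of dimension $q-1$. Hence $K\gtrsim t^{q-1}$ of the $\beta_n^\downarrow$ have mutual distances at least $1/t$. By (12), $(K-1)/t\le4\delta m$. Together with (13), this gives
$$m\gtrsim t^{d/s-2}/\delta ,$$
which is the remaining lower bound of Theorem 3.

*Step 3: Equal weights.* Suppose that $W$ is a design filter. Let $g_n$ be one minus the first entry of $\beta_n^\downarrow$, so that $g_1=0$. By (12), at least $\min\{m,1/(\delta t^2)\}$ rows satisfy $g_n\le4t^{-2}$.

The corresponding nodes lie within $C/t$ of the unit sphere of one of the $q$ blocks. These spheres have dimension $s-1$, so $\lesssim t^{s-1}$ caps of radius $1/t$ cover all such nodes. Lemma 6 yields
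$$\min\Big\{1,\frac1{m\delta t^2}\Big\}\lesssim t^{s-d}.$$
For large $t$ this forces $m\gtrsim t^{d-s-2}/\delta$. For bounded $t$ the same bound follows from (13). With Step 2, this completes the proof of Theorem 2. ∎

## V. Filters with Positive Weights

The idea is to connect the nodes through a small skeleton and then to discard most of the other nodes.

*Lemma 7:* There is a constant $c_0>0$ with the following property. Let $\mathcal K,\mathcal V\subset\mathcal A_\delta$ be finite. Suppose that $\mathcal K$ is connected and contains $e_1$, that every vector of $\mathcal V$ is linked to one of $\mathcal K$, and that $\{\hat y:y\in\mathcal V\}$ is $c_0/t$-dense. Then
$$m^*\le\dim\Pi_t+p\,\#\mathcal K+Ct^{d-2}.$$

*Proof:* List the normalized vectors of $\mathcal K$ and of $\mathcal V$ as $x_j$, and form (4) with $R=c_0/t$. The functional $\Lambda_\nu(P)=\sum_jP(x_j)\int\psi_j\nu\,d\mu$ differs from $\int P\nu\,d\mu$ by at most $3\|\operatorname{osc}_RP\|_1$. For small $c_0$, Lemmas 2 and 3 give a formula of degree $t$ with a positive weight at every $x_j$.

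Let $\Pi_t^U$ be the subspace of $U$-invariant polynomials. By Carathéodory's theorem for cones, the part of the formula carried by $\mathcal V$ agrees on $\Pi_t^U$ with a positive combination of at most $\dim\Pi_t^U$ of its point evaluations. Keep these vectors and all of $\mathcal K$. The family is still connected. Apply Lemma 1, and share the weight of each $y$ equally among the $p$ rows $U^ay$. Averaging $P$ over $U$ shows that the result is exact on $\Pi_t$.

The size is at most $p\,\#\mathcal K+p\dim\Pi_t^U$, and $p\dim\Pi_t^U$ is the sum of the traces of $U^0,\dots,U^{p-1}$ on $\Pi_t$. The monomials of degrees $t$ and $t-1$ form a basis of $\Pi_t$ that $U$ permutes. For $0<a<p$ the permutation $U^a$ has at most $d-1$ cycles, so it fixes $\lesssim t^{d-2}$ of these monomials. ∎

*Proof of the upper bounds in Theorem 3:* Let $\epsilon=1/(C_3t)$, where $C_3$ is a sufficiently large integer depending only on $d$. If $s$ is not a proper divisor, apply Lemma 7 with $\mathcal K$ from Lemma 4, for $k^-=k-1$, and $\mathcal V=\{\gamma(1),\dots,\gamma(L)\}$. For proper divisors there are two cases.

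*Case 1: $s\ge2$ or $\delta\le1/t$.* Take maximal $\epsilon$-separated sets $\mathcal B\subset\mathbb S^{q-1}$ and $Y\subset\mathbb S^{s-1}$, each containing the first basis vector $e_1$ of its space. Joining points of $\mathcal B$ at distance less than $2\epsilon$ by geodesic arcs gives a connected graph with $\lesssim\epsilon^{1-q}$ edges.

Identify $r\in\mathbb S^{q-1}$ with $(r_1e_1,\dots,r_qe_1)\in\mathbb S^{d-1}$. Cut each arc into $\lceil2\pi\epsilon/\delta\rceil$ equal pieces, and pass between the ends of each piece by changing one block at a time. By (5), all vectors obtained lie in $\mathcal A_\delta$. Let $\mathcal K$ consist of these vectors and of
$$(r_1\xi_1,\dots,r_{q-1}\xi_{q-1},r_qe_1),\qquad r\in\mathcal B,\ \xi_a\in Y .$$
Let $\mathcal V$ consist of all $(r_1\xi_1,\dots,r_q\xi_q)$ with $r\in\mathcal B$ and $\xi_a\in Y$. Then $\mathcal K$ is connected, $\mathcal V$ is $2\epsilon$-dense, and each vector of $\mathcal V$ is linked to one of $\mathcal K$. Moreover
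$$\#\mathcal K\lesssim t^{d-s}+t^{q-2}/\delta\lesssim t^{d-2}+t^{q-2}/\delta .$$

*Case 2: $s=1$ and $\delta>1/t$.* Let $\ell=1/\lceil3\sqrt d/\delta\rceil$. Consider the closed cubes of the grid $\ell\mathbb Z^d$ that meet the sphere. They lie in $\mathcal A_\delta$, and there are $\lesssim\delta^{1-d}$ of them. Refine the grid by the factor $\lceil\ell/\epsilon\rceil\lesssim t\delta$. Let $\mathcal V$ be the set of refined grid points on the facets of these cubes, and $\mathcal K$ the set of those on their $(d-2)$-dimensional faces. Then $e_1\in\mathcal K$ and
$$\#\mathcal K\lesssim\delta^{1-d}(t\delta)^{d-2}=t^{d-2}/\delta .$$

Changing one coordinate at a time leads from a point of $\mathcal V$ into $\mathcal K$ in one step, and then within $\mathcal K$ to every vertex of its cube. Intersecting cubes share a vertex and the sphere is connected, so $\mathcal K$ is connected. Every ray from the origin meets a facet, so the normalized vectors of $\mathcal V$ are $C\epsilon$-dense.

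Lemma 7 finishes both cases. ∎

*Proof of Corollary 1:* We use the following result of [21], [22], in the form given in [11, Appendix A]. If $W$ is supported in $\{0,\dots,\mathcal L\}$ and $J\ge\lceil\mathcal L/(S-1)\rceil$, then some network (2) satisfies $h^{(J)}(x)=W*x+B\mathbf 1$ on the sphere, where $W*x$ is extended by zeros. Apply it to the filter of Theorem 3 with $s=1$ and $\delta=t^{-1/2}$, for which $\mathcal L<m^*$. ∎

## VI. Rotation Invariance

### A. Proof of Theorem 4

*Step 1: Upper bounds.* A $(t,0)$-design filter is $t$-isotropic, so Theorem 1 covers strides that are not proper divisors.

For any stride, we can instead work on $\mathbb S^d\subset\mathbb R\times\mathbb R^d$, with $U$ acting on the last $d$ coordinates. Take the tour of Lemma 4 in dimension $d+1$, with $k^-=1$ for all $k$. The sampling and degree arguments of Section III-C, with $q=1$, give a family $\mathcal F_\nu$ whose $U$-orbits, together with $m_0$ copies of $\gamma(L)$, form a $t$-design on $\mathbb S^d$ of size $m\lesssim t^d$.

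Now delete the first coordinate. Neighbors become vectors that differ in at most one coordinate, and these are linked. The vector $e_1$ becomes $0$. Lemma 1 gives a nonzero filter whose rows are the projected nodes. Its pooled output is the mean of $\varphi(\langle z,(0,x)\rangle)$ over $z\in\mathbb S^d$, which depends only on $|x|$.

*Step 2: Counting lengths.* Let $W$ be $t$-isotropic, and let $R_1,\dots,R_K$ be the distinct nonzero values of $|u_n|^2$. For $k\le t$, the form $\sum_n\langle u_n,x\rangle^k$ equals its average over rotations. Comparing coefficients gives
$$\sum_nF(u_n)=\sum_n\int F(|u_n|z)\,d\mu(z) \tag{14}$$
for all polynomials $F$ on $\mathbb R^d$ of degree at most $t$.

Applying (14) to squares, we see that a polynomial of degree at most $t/2$ which vanishes at all rows also vanishes on the $K$ spheres $|y|^2=R_j$. Let $H$ run over a basis of the homogeneous harmonic polynomials of each degree at most $t/4$. The functions $|y|^{2j}H(y)$ with $0\le j<\min\{K,t/8\}$ are linearly independent on the union of these spheres. This gives the Fisher type bound of [6],
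$$m\gtrsim\min\{K,t\}\,t^{d-1}. \tag{15}$$
In particular $m\gtrsim t^{d-1}$ for every stride.

*Step 3: An arithmetic obstruction.* Let $s$ be a proper divisor. By (15), it suffices to show that $m\le t^d$ and $3^K\le\sqrt t$ cannot both hold for large $t$. Suppose that they do.

Extend the $3$-adic valuation of $\mathbb Q$ to a real-valued valuation $\operatorname{val}$ on $\mathbb Q(R_1,\dots,R_K)$. Number the $R_j$ so that $\operatorname{val}R_1$ is least, and rescale $W$ so that $R_1=1$. Then $\operatorname{val}\ge0$ on the group $\Gamma=\mathbb ZR_1+\dots+\mathbb ZR_K$.

Put $\alpha_n=|u_n^{(1)}|^2$, with $\alpha_n=0$ for $n\le0$. Because $s$ divides $d$,
$$\alpha_n+\alpha_{n-1}+\dots+\alpha_{n-q+1}=|u_n|^2\in\Gamma .$$
By induction every $\alpha_n$ lies in $\Gamma$. Let $N=\lfloor\sqrt t/8\rfloor$ and
$$G(\alpha)=\prod_{c\in\{0,1,2\}^K}\Big(\alpha-\sum_jc_jR_j\Big)^N .$$
This polynomial is monic of degree $\ell=3^KN\le t/8$. For $\alpha\in\Gamma$, every bracket lies in $\Gamma$ and one lies in $3\Gamma$. Hence $\operatorname{val}G(\alpha_n)\ge N$.

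Under $\mu$, the variable $|z^{(1)}|^2$ has the beta distribution with parameters $s/2$ and $(d-s)/2$. Writing $(x)_k=x(x+1)\cdots(x+k-1)$, its Jacobi polynomial of degree $\ell$ is
$$Q(\alpha)=\sum_{k=0}^\ell(-1)^k\binom\ell k\frac{(\ell+d/2-1)_k}{(s/2)_k}\alpha^k .$$
Let $m_1$ be the number of rows of unit length. Apply (14) to
$$F(y)=(GQ)(|y^{(1)}|^2)\,|y|^2\prod_{j\ge2}(|y|^2-R_j),$$
whose degree is $4\ell+2K\le t$. Only the rows of unit length contribute, and we obtain
$$\frac1{m_1}\sum_{|u_n|=1}G(\alpha_n)Q(\alpha_n)=\int(GQ)(|z^{(1)}|^2)\,d\mu=(-1)^\ell\,\frac{\ell!\,((d-s)/2)_\ell}{(d/2)_{2\ell}} . \tag{16}$$
The last equality follows from Rodrigues' formula and $\ell$ integrations by parts, since $G$ is monic.

Suppose that $2x$ is a positive integer and $x,k\lesssim t$. Among the numbers $2x+2j$, $0\le j<k$, there are $k3^{-i}+O(1)$ multiples of $3^i$, and none once $3^i>2x+2k$. Therefore
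$$\operatorname{val}\,(x)_k=k/2+O(\log t).$$
It follows that the right side of (16) has valuation $O(\log t)$. It also follows that every coefficient of $Q$ has valuation at least $-C\log t$. So the left side has valuation at least $N-C\log t-\log_3m_1$. Since $m_1\le t^d$, we get $N\lesssim\log t$, which is false for large $t$. ∎

### B. Proof of Theorem 5

Run the construction of Section III-C with $t=2k$ and $\delta=\eta/t$, where $0<\eta\le1/2$ is a constant. Since $\kappa\le d-2$, it applies to every $m\ge Ck^{d-1}$.

In (10), replace $P(\hat y_{i,a})$ by $|y_{i,a}|^tP(\hat y_{i,a})$. We have $\big||y_{i,a}|^t-1\big|\le\eta$. By (7) for $|P|$, the value of the functional changes by $\lesssim\eta\|P\|_1$. The error in (11) was at most $\|P\|_1/16$, so Lemma 3 still applies for small $\eta$. Step 4 then yields a filter and a number $A>0$ with
$$\sum_n|u_n|^{2k}P(\hat u_n)=A\int P\,d\mu,\qquad P\in\Pi_{2k}.$$
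Taking $P=\langle\cdot,x\rangle^{2k}$ and rescaling $W$ proves the identity.

Conversely, the identity implies by comparison of coefficients that $\sum_nF(u_n)$ is a fixed positive multiple of $\int F\,d\mu$ for all forms $F$ of degree $2k$. If $m<\binom{k+d-1}{d-1}$, some nonzero form of degree $k$ vanishes at all rows. Its square gives a contradiction. This is the usual bound for Hilbert identities [17]. ∎

## VII. Conclusion

Cubature by convolution does not require the stride $d$. Every stride that does not divide $d$ supports exact designs of optimal order. For proper divisors, including stride one, we have found the exact trade-off between the size of the filter and the distance of its rows from the sphere. For those strides, the least size of a $t$-isotropic filter remains undetermined between $t^{d-1}\log t$ and $t^d$. Our design filters come from a degree argument, and explicit constructions would also be of interest.

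## Appendix: Construction of the Tours

We use one fact about a connected graph of bounded degree with at least two vertices. Between any two vertices, possibly equal, there is a walk that enters every vertex and uses each edge at most three times. To obtain it, go around a spanning tree and then follow the tree to the endpoint. We call this a covering walk. It visits each vertex a bounded number of times.

*Proof of Lemma 4:* Let $\Sigma_k$ be the set of unit vectors supported in the first $k$ coordinates and nonnegative in the coordinates $(k+1)^-,\dots,d^-$. Then
$$\{e_1\}=\Sigma_1\subset\Sigma_2\subset\dots\subset\Sigma_d=\mathbb S^{d-1}.$$
Define $\pi_k:\Sigma_k\to\Sigma_{k-1}$ by replacing the pair $(z_{k^-},z_k)$ with $\big((z_{k^-}^2+z_k^2)^{1/2},0\big)$. This map is $1$-Lipschitz.

Its fiber over $v$ is obtained by replacing $(v_{k^-},0)$ with $v_{k^-}(\cos\theta,\sin\theta)$. Here $\theta$ runs over an interval that contains $0$ and depends only on $k$. So the fiber is a circle, a circular arc or a point. It contains $v$, and any two of its points are neighbors.

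Put $V_1=\{e_1\}$. Form $V_k$ by choosing, in the fiber over each $v\in V_{k-1}$, a maximal $\epsilon$-separated set containing $v$. Let $v^d=d^{-1/2}(1,\dots,1)$ and $v^{k-1}=\pi_kv^k$. Since $|v^k-v^{k-1}|\ge d^{-1/2}\ge\epsilon$, we can arrange that $v^k\in V_k$.

By induction $V_k$ is $\epsilon$-separated, because $\pi_k$ is $1$-Lipschitz. Also, every $z\in\Sigma_k$ is within $(k-1)\epsilon$ of $V_k$. To see this, choose $v\in V_{k-1}$ within $(k-2)\epsilon$ of $\pi_kz$. The point of the fiber over $v$ with the same angle as $z$ is at distance $|\pi_kz-v|$ from $z$, and it is within $\epsilon$ of $V_k$.

In each of these fibers, order the chosen points by angle and join consecutive ones by the arc between them. By maximality, the midpoint of such an arc is within $\epsilon$ of an endpoint, so the arc has length at most $\pi\epsilon$. The resulting graph on $V_d$ is connected and has degree at most $2d$.

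Traverse a covering walk from $e_1$ to $v^d$, spending unit time on each arc. Properties (T1)–(T3) follow from the arc lengths, the density and the separation. The set $\mathcal K=V_{d-1}$ is $\epsilon$-separated in a $(d-2)$-dimensional sphere, so $\#\mathcal K\lesssim\epsilon^{2-d}$. Its other properties hold because each point of a fiber is a neighbor of the base point. ∎

*Proof of Lemma 5:* For $s=1$ we have $d-1-\kappa=1$, and the claim follows from Lemma 4 and (5). Let $s\ge2$, so that $d-1-\kappa=s+1$, and put $N=1/\epsilon$. We move the lengths of the blocks slowly while their directions run through a full tour.

*The curve.* Consider the graph on $\{b\in\{0,\dots,N\}^q:\max_ab_a=N\}$ in which points at distance one are adjacent. It is connected. Fix a covering walk from $(N,0,\dots,0)$ to $(N,\dots,N)$.

For $n\ge1$ let $Y_n$ be a maximal $1/n$-separated subset of $\mathbb S^{s-1}$ containing $e_1$. Join its points at distance less than $2/n$ by geodesic arcs. Since $s\ge2$, this graph is connected. It has bounded degree and $\gtrsim n^{s-1}$ vertices.

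Consider a step $b\to b'$ of the first walk that changes coordinate $i$. Put $n_a=\max\{b_a,b_a',1\}$. Note that $b_a=b_a'=N$ for some $a\ne i$. Let $\xi(\tau)$, $0\le\tau\le\ell$, be a closed covering walk, based at $(e_1,\dots,e_1)$, in the Cartesian product of the graphs $Y_{n_a}$, with unit time per arc. Then
$$\ell\ge\prod_a\#Y_{n_a}\gtrsim(Nn_i)^{s-1}\ge N^{s-1}n_i . \tag{17}$$
On this piece of the curve set
$$b(\tau)=b+\frac\tau\ell(b'-b),\qquad r(\tau)=\frac{b(\tau)}{|b(\tau)|},\qquad\gamma(\tau)=\big(r_a(\tau)\xi_a(\tau)\big)_{a=1}^q .$$
The pieces join into a curve from $e_1$ to $q^{-1/2}(e_1,\dots,e_1)$, and this endpoint is fixed by $U$. Since $N\le|b(\tau)|\le\sqrt qN$, we have
$$(n_a-1)\epsilon/\sqrt q\le r_a(\tau)\le n_a\epsilon . \tag{18}$$

*Speed.* We have $|r'|\le\epsilon/\ell$ and $r_a|\xi_a'|\le\pi\epsilon$, which gives (T1). The entries of $\beta(\gamma(\tau))$ are $b_a(\tau)^2/|b(\tau)|^2$. Differentiating and using (17),
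$$\Big|\frac d{d\tau}\beta(\gamma(\tau))\Big|_1\le\frac{4n_i}{N^2\ell}\lesssim\epsilon^{s+1}.$$

*Density.* Write a given unit vector as $(\rho_a\zeta_a)_a$ with $\rho_a\ge0$ and $|\zeta_a|=1$. Rounding $N\rho/\max_a\rho_a$ gives a vertex of the first graph. On a piece whose step is incident to this vertex, $|r(\tau)-\rho|\lesssim\epsilon$. At some positive integer time of that piece, $|\xi_a-\zeta_a|\le1/n_a$ for every $a$. Now (18) gives (T2).

*Multiplicity.* Suppose that two points of the curve, with data $(r,\xi)$ and $(\tilde r,\tilde\xi)$, lie in one ball of radius $\epsilon$. Then $|r-\tilde r|\le2\epsilon$. Since $b(\tau)=Nr/\max_ar_a$, the corresponding vectors $b(\tau)$ are a bounded distance apart. So only boundedly many pieces meet the ball.

Within one piece, $r_a|\xi_a-\tilde\xi_a|\le4\epsilon$. By (18) this gives $|\xi_a-\tilde\xi_a|\lesssim1/n_a$, a bound that is trivial when $n_a=1$. Only boundedly many vertices of the product graph are therefore possible, and each is visited a bounded number of times. This proves (T3). ∎
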